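\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}
\newcommand{\qbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{Generalized Random Access for Linear Codes,\\ One Dimension at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Columns of a rank-$k$ matrix $G\in\F_q^{k\times n}$ are drawn independently and uniformly until their span contains $m$ prescribed standard basis vectors. Gruica, Petrillo and Zullo proved a universal lower bound for the expected number of draws, averaged over the requests of size $m$, and exact formulae for systematic MDS encoders and for simplex encoders. We give short, self-contained proofs of these three theorems from one observation: the span waits a geometric time in each dimension. The proofs use no order statistics, no occupancy distribution and no M\"obius inversion. For simplex encoders we obtain a sum of $k$ positive terms, and we check that it equals the known alternating triple sum. We also show that, for $m<k$, the lower bound is attained only when $n=k$ and $G$ is a monomial matrix.
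\end{abstract}

\medskip
\noindent\textbf{Keywords.} DNA storage; random access; coverage depth; MDS codes; simplex codes.

\medskip
\noindent\textbf{MSC 2020.} 94B05, 51E20, 60C05.

\section{Introduction}

A DNA storage system is read by sampling strands at random, so the cost of a query is the number of reads needed to answer it. In the model of Bar-Lev, Sabary, Gabrys and Yaakobi \cite{BSGY}, the strands correspond to the columns of a generator matrix $G\in\F_q^{k\times n}$. The $i$-th information symbol becomes available once the sampled columns span the standard basis vector $e_i$. Requests for one symbol are studied in \cite{BSGY,GBRY,WY}, requests for all symbols in \cite{BSGY,BRY,GGBYR}, and requests for files in \cite{AGY,BarLev}.

Gruica, Petrillo and Zullo \cite{GPZ} treat requests for any number $m$ of symbols. Their main general result is a lower bound, valid for every $G$ of rank $k$, on the expected number of reads averaged over the requests of size $m$ \cite[Theorem~4.3]{GPZ}. It is proved through the order statistics of the $k$ individual recovery times. Their other two theorems compute the expectation for systematic MDS encoders \cite[Theorem~5.1]{GPZ}, a result also found by Bar-Lev \cite{BarLev}, and for simplex encoders \cite[Theorem~6.3]{GPZ}. Both computations rest on the subset-counting formula of \cite[Lemma~1 and Remark~2]{GBRY}. The simplex case also uses M\"obius inversion in the lattice of subspaces.

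In this note we prove all three theorems, with their original hypotheses and conclusions, by one argument. For each $r<k$ we ask how long the span of the samples stays in dimension $r$, and how likely it is to miss the request during that time. This gives
\begin{align*}
&\sum_{r=0}^{k-1}\frac{n}{n-r}\left(1-\binom rm\Big/\binom km\right)
&&\text{as a lower bound for the average over requests,}\\
&\sum_{r=0}^{k-1}\frac{n}{n-r}\left(1-\binom rm\Big/\binom nm\right)
&&\text{as the value for systematic MDS encoders,}\\
&\sum_{r=0}^{k-1}\frac{q^k-1}{q^k-q^r}\left(1-\qbinom rm\Big/\qbinom km\right)
&&\text{as the value for simplex encoders.}
\end{align*}
The first two sums are rearrangements of the expressions in \cite{GPZ}. The third replaces an alternating triple sum whose outer index runs up to $n-1=(q^k-q)/(q-1)$. The argument also determines when the lower bound is attained.

The ingredients have appeared before. Splitting the process at the times when the dimension increases is the method of \cite[Theorem~1]{GBRY}, where it gives the average recovery time of an encoded symbol. It is applied to full recovery for simplex codes in \cite[Theorem~3.1]{BRY}. The closest statement to our Lemma~\ref{lem:main} is the full-recovery formula of Gross, Grunbaum, Bertuzzo, Yaakobi and Ravagnani \cite[Theorem~III.2]{GGBYR}, which is its case $m=k$. The fact that an $r$-dimensional space contains at most $r$ of the vectors $e_i$ also underlies the lower bounds in \cite{GPZ} and \cite[Lemma~7]{WY}. Our contribution is to apply the splitting to partial requests and to average over the requests within each dimension. None of the cited results is assumed in our proofs.

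\paragraph{Organization.}
Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:formula} proves the lemma on which the rest depends. The lower bound is in Section~\ref{sec:bounds}. Sections~\ref{sec:mds} and~\ref{sec:simplex} deal with MDS and simplex encoders, and Section~\ref{sec:discussion} compares the proofs with the earlier ones.

\section{The random access model}\label{sec:model}

Throughout, $q$ is a prime power, $1\le m\le k\le n$, and $G\in\F_q^{k\times n}$ has rank $k$ and columns $g_1,\ldots,g_n$. Zero columns and repeated columns are allowed. We write $[n]=\{1,\ldots,n\}$ and $H_n=\sum_{j=1}^n1/j$, with $H_0=0$. Ordinary and Gaussian binomial coefficients vanish when the lower index is negative or exceeds the upper one.

Column indices are drawn independently and uniformly from $[n]$. The \emph{current span} is the span of the columns drawn so far. For $\emptyset\ne I\subseteq[k]$, put $U_I:=\langle e_i:i\in I\rangle$, and let $\tau_I(G)$ be the number of draws until the current span first contains $U_I$. The parameters introduced in \cite{GPZ} are
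\[
\Tmax^{(m)}(G):=\max_{|I|=m}\E[\tau_I(G)],
\qquad
\Tavg^{(m)}(G):=\binom km^{-1}\sum_{|I|=m}\E[\tau_I(G)].
\]

For a subspace $V\le\F_q^k$, let $c(V):=|\{j\in[n]:g_j\in V\}|$. Since $G$ has rank $k$, we have $c(V)<n$ for every proper subspace $V$. Hence the current span almost surely passes through a chain
\[
\{0\}=V_0<V_1<\cdots<V_k=\F_q^k,\qquad \dim V_r=r.
\]

\section{A formula for the expectation}\label{sec:formula}

\begin{lemma}\label{lem:main}
For every nonempty $I\subseteq[k]$,
\begin{equation}\label{eq:main}
\E[\tau_I(G)]=\sum_{r=0}^{k-1}\E\left[\frac{n}{n-c(V_r)}\,\one\{U_I\not\subseteq V_r\}\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $D_r$ count the draws made while the current span is $V_r$, including the draw that enlarges it. We keep drawing exactly as long as the current span does not contain $U_I$, so $\tau_I(G)=\sum_{r<k}D_r\one\{U_I\not\subseteq V_r\}$. Given $V_r$, each new draw falls outside $V_r$ with probability $1-c(V_r)/n$, independently of the past. Thus $\E[D_r\mid V_r]=n/(n-c(V_r))$.
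\end{proof}

\section{The general lower bound}\label{sec:bounds}

The following is \cite[Theorem~4.3]{GPZ}.

\begin{theorem}\label{thm:lower}
Let $G\in\F_q^{k\times n}$ have rank $k$, and let $1\le m\le k$. Then
\[
\Tmax^{(m)}(G)\ge\Tavg^{(m)}(G)\ge L(n,k,m)\ge\frac{m(k+1)}{m+1},
\]
where
\[
L(n,k,m):=\frac{n}{\binom km}\sum_{j=m}^k\binom{j-1}{m-1}\bigl(H_n-H_{n-j}\bigr).
\]
\end{theorem}

\begin{proof}
The first inequality is clear. The space $V_r$ contains at least $r$ columns. It contains at most $r$ of the vectors $e_i$, and hence at most $\binom rm$ of the spaces $U_I$ with $|I|=m$. Averaging \eqref{eq:main} over $I$ therefore gives
\begin{equation}\label{eq:lower}
\Tavg^{(m)}(G)\ge\sum_{r=0}^{k-1}\frac{n}{n-r}\left(1-\frac{\binom rm}{\binom km}\right).
\end{equation}
This sum is $L(n,k,m)$, because $H_n-H_{n-j}=\sum_{r<j}\frac1{n-r}$ and $\sum_{j=r+1}^k\binom{j-1}{m-1}=\binom km-\binom rm$. Dropping the factors $n/(n-r)\ge1$ leaves $k-\binom k{m+1}/\binom km=m(k+1)/(m+1)$.
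\end{proof}

The proof also identifies the extremal matrices. The case $m=k$ below is known from \cite{BSGY}. Recall that $G$ generates an MDS code if any $k$ of its columns are independent, and that a square matrix is monomial if it has exactly one nonzero entry in each row and each column.

\begin{corollary}\label{cor:equality}
Let $G\in\F_q^{k\times n}$ have rank $k$. If $m=k$, then $\Tavg^{(m)}(G)=L(n,k,m)$ if and only if $G$ generates an MDS code. If $1\le m<k$, then this equality holds if and only if $n=k$ and $G$ is monomial.
\end{corollary}

\begin{proof}
Every subspace of dimension $r<k$ spanned by columns occurs as $V_r$ with positive probability, and both factors in each term of \eqref{eq:lower} are positive. So equality holds if and only if every such subspace contains exactly $r$ columns and exactly $\binom rm$ of the spaces $U_I$. The first condition is the MDS property. The second is automatic for $m=k$, and both hold for monomial matrices.

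Suppose that $m<k$ and that both conditions hold. The $(k-1)$-sets of columns span $\binom n{k-1}\ge n$ distinct hyperplanes. By the second condition, each of them contains $k-1$ of the vectors $e_i$, so it is one of the $k$ coordinate hyperplanes. Hence $n=k$. Each column lies in $k-1$ of these hyperplanes, so it has just one nonzero entry. As $G$ is invertible, it is monomial.
\end{proof}

\section{The case of systematic MDS encoders}\label{sec:mds}

The second expression below is the one in \cite[Theorem~5.1]{GPZ}; see also \cite{BarLev}.

\begin{theorem}\label{thm:mds}
Let $G=(I_k\mid A)$ generate an MDS code of length $n$, and let $I\subseteq[k]$ with $|I|=m\ge1$. Then
\[
\E[\tau_I(G)]
=\sum_{r=0}^{k-1}\frac{n}{n-r}\left(1-\frac{\binom rm}{\binom nm}\right)
=k+\sum_{r=1}^{k-1}\frac{r}{n-r}\left(1-\frac{\binom{r-1}{m-1}}{\binom{n-1}{m-1}}\right).
\]
In particular, $\Tmax^{(m)}(G)$ and $\Tavg^{(m)}(G)$ both equal this value.
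\end{theorem}

\begin{proof}
For $r<k$, the columns in $V_r$ are exactly the first $r$ distinct columns drawn, and their indices form a uniformly random $r$-subset of $[n]$. Since $e_i=g_i$, we have $U_I\subseteq V_r$ if and only if this subset contains $I$. This has probability $\binom rm/\binom nm$, so Lemma~\ref{lem:main} gives the first expression. For the second, use $\binom rm/\binom nm=\frac rn\binom{r-1}{m-1}/\binom{n-1}{m-1}$ in each term with $r\ge1$.
\end{proof}

\section{The case of simplex encoders}\label{sec:simplex}

Put $N_r:=(q^r-1)/(q-1)$. A simplex encoder of dimension $k$ has $n=N_k$ columns, one for each point of $\PG(k-1,q)$. The number of $r$-dimensional subspaces of $\F_q^k$ is $\qbinom kr=\prod_{i<r}\frac{q^k-q^i}{q^r-q^i}$.

\begin{theorem}\label{thm:simplex}
Let $G$ be a $q$-ary simplex encoder of dimension $k$, and let $I\subseteq[k]$ with $|I|=m\ge1$. Then
\begin{equation}\label{eq:simplex}
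\E[\tau_I(G)]=\sum_{r=0}^{k-1}\frac{q^k-1}{q^k-q^r}\left(1-\frac{\qbinom rm}{\qbinom km}\right).
\end{equation}
In particular, $\Tmax^{(m)}(G)$ and $\Tavg^{(m)}(G)$ both equal this value.
\end{theorem}

\begin{proof}
The group $\mathrm{GL}_k(q)$ permutes the points of $\PG(k-1,q)$, so it preserves the distribution of $V_r$. Hence all $\qbinom km$ subspaces of dimension $m$ are equally likely to lie in $V_r$. Exactly $\qbinom rm$ of them do, so $\Pr[U_I\subseteq V_r]=\qbinom rm/\qbinom km$. Now apply Lemma~\ref{lem:main} with $c(V_r)=N_r$.
\end{proof}

\begin{example}
For $m=1$, every term of \eqref{eq:simplex} equals $1$, and the expectation is $k$. For $m=2\le k$, the $r$-th term is $1+(q^r-1)/(q^k-q)$, so the expectation is
\[
k+\frac{N_k-k}{q^k-q}.
\]
For $k=3$ and $q=2,3$ this gives $11/3$ and $41/12$, as in \cite{GPZ}. For $m=k$, formula \eqref{eq:simplex} is \cite[Theorem~3.1]{BRY}.
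\end{example}

Theorem~\ref{thm:simplex} determines the expectation completely. To obtain \cite[Theorem~6.3]{GPZ} in its printed form, it remains to check that the two formulae agree. We use a known binomial sum (see \cite[Claim~1]{WY}) and a classical partial fraction expansion, and we verify both.

\begin{proposition}\label{prop:triple}
Let $1\le m\le k$ and $n=N_k$, and put $a_{r,t}:=(-1)^{r-t}q^{\binom{r-t}2}\qbinom rt$. The right-hand side of \eqref{eq:simplex} equals
\begin{equation}\label{eq:triple}
nH_n-\sum_{s=1}^{n-1}\frac1{\binom{n-1}s}\sum_{r=m}^k\qbinom{k-m}{r-m}\sum_{t=0}^r a_{r,t}\binom{N_t}s.
\end{equation}
\end{proposition}

\begin{proof}
Put $x_t:=\sum_{s=0}^{n-1}\binom{N_t}s/\binom{n-1}s$, so that $x_k=nH_n$. For $t<k$, the $s$-th term is $\frac n{n-N_t}(u_s-u_{s+1})$ with $u_s=\binom{N_t}s/\binom ns$. The sum telescopes to $x_t=\frac n{n-N_t}=\frac{q^k-1}{q^k-q^t}$.

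Next, we have
\begin{equation}\label{eq:pf}
\sum_{t=0}^r\frac{a_{r,t}}{z-q^t}=\frac{f_r(z)}{z-q^r},
\qquad\text{where}\quad f_r(z):=\prod_{i=0}^{r-1}\frac{q^r-q^i}{z-q^i}.
\end{equation}
Indeed, with $\phi_j=\prod_{i=1}^j(q^i-1)$, the residue of the right-hand side at $z=q^t$ is
\[
\frac{q^{\binom r2}\phi_r}{q^{\binom t2}\phi_t\cdot(-1)^{r-t}q^{t(r-t)}\phi_{r-t}}=a_{r,t}.
\]
Multiplying \eqref{eq:pf} by $z$ and letting $z\to\infty$ gives $\sum_ta_{r,t}=0$ for $r\ge1$. We may therefore include $s=0$ in \eqref{eq:triple}, which becomes
\[
x_k-\sum_{r=m}^k\qbinom{k-m}{r-m}y_r,\qquad y_r:=\sum_{t=0}^ra_{r,t}x_t.
\]
For $r<k$, setting $z=q^k$ in \eqref{eq:pf} gives $y_r=x_r/\qbinom kr$. For $r=k$, subtracting $1/(z-q^k)$ from both sides and letting $z\to q^k$ gives $y_k-x_k=(q^k-1)f_k'(q^k)=-\sum_{i<k}x_i$. Thus \eqref{eq:triple} equals
\[
\sum_{r=0}^{k-1}x_r\left(1-\qbinom{k-m}{r-m}\Big/\qbinom kr\right).
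\]
This is \eqref{eq:simplex}, since $\qbinom km\qbinom{k-m}{r-m}=\qbinom kr\qbinom rm$.
\end{proof}

\section{Discussion and comparison}\label{sec:discussion}

Table~\ref{tab:comparison} lists the ingredients of the two sets of proofs.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{2.3cm}p{6.3cm}p{5.7cm}@{}}
\toprule
Result & Proof in \cite{GPZ} & Proof here \\
\midrule
Expectation formula & Tail sum, occupancy distribution, and an alternating binomial identity & Mean of a geometric variable \\[1mm]
Lower bound & Order statistics, comparison with coupon-collector times, and a count of requests by their last recovered symbol & Lemma~\ref{lem:main} and two bounds on what $V_r$ contains \\[1mm]
MDS value & Subset-counting formula and a count of recovering sets & Lemma~\ref{lem:main} and symmetry of the indices \\[1mm]
Simplex value & Subset-counting formula, M\"obius inversion, and a count of recovering sets by their span & Lemma~\ref{lem:main} and symmetry under $\mathrm{GL}_k(q)$; Proposition~\ref{prop:triple} converts the result to the printed form \\
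\bottomrule
\end{tabular}
\caption{Ingredients of the proofs.}
\label{tab:comparison}
\end{table}

The original proof of the lower bound is already short, and it relies on the same dimension count as ours. The saving there is that the individual recovery times never have to be introduced, sorted or compared with a second process. The saving is larger for the exact formulae, where no recovering sets are counted. For simplex encoders it also simplifies the answer. We have not found \eqref{eq:simplex} or Corollary~\ref{cor:equality} in the literature for $1<m<k$. The other results of \cite{GPZ}, such as those on balanced quasi-arcs, are not treated here.

By Corollary~\ref{cor:equality}, the bound $L(n,k,m)$ is never attained when $m<k<n$. For $m=1$, Wang and Yaakobi \cite{WY} have proved a stronger bound. In view of Lemma~\ref{lem:main}, one way to improve it for $1<m<k$ would be to bound the probability that $V_r$ is a coordinate subspace containing only $r$ columns.

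\begin{thebibliography}{9}

\bibitem{AGY}
H.~Abraham, R.~Gabrys, and E.~Yaakobi,
Covering all bases: The next inning in DNA sequencing efficiency,
in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2024, 464--469.

\bibitem{BarLev}
D.~Bar-Lev,
Coded information retrieval for block-structured DNA-based data storage,
arXiv:2603.17154, 2026.

\bibitem{BSGY}
D.~Bar-Lev, O.~Sabary, R.~Gabrys, and E.~Yaakobi,
Cover your bases: How to minimize the sequencing coverage in DNA storage systems,
\emph{IEEE Trans. Inf. Theory} 71 (2025), 192--218.

\bibitem{BRY}
M.~Bertuzzo, A.~Ravagnani, and E.~Yaakobi,
The DNA coverage depth problem: Duality, weight distributions, and applications,
arXiv:2603.06489, 2026.

\bibitem{GGBYR}
R.~Gross, Y.~Grunbaum, M.~Bertuzzo, E.~Yaakobi, and A.~Ravagnani,
Optimal codes for the coverage depth problem and the performance of random codes,
arXiv:2610.07370, 2026.

\bibitem{GBRY}
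A.~Gruica, D.~Bar-Lev, A.~Ravagnani, and E.~Yaakobi,
A combinatorial perspective on random access efficiency for DNA storage,
\emph{IEEE Trans. Inf. Theory}, 2025; arXiv:2401.15722.

\bibitem{GPZ}
A.~Gruica, A.~Petrillo, and F.~Zullo,
The generalized random access problem for linear codes,
arXiv:2608.20152, 2026.

\bibitem{WY}
C.~Wang and E.~Yaakobi,
Random access in DNA storage: Algorithms, constructions, and bounds,
arXiv:2601.07053, 2026.

\end{thebibliography}

\end{document}
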